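# Metropolised particle smoothers before convergence: an annealing law for strongly mixing state-space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle smoother with $N$ particles has a bias of order $1/N$ per time step. A Metropolis-Hastings step driven by the particle likelihood estimate removes this bias in the limit of infinitely many iterations. We determine how much it has removed after $R$ iterations, for the bootstrap filter and under the usual strong mixing condition. Up to an error $O(N^{-3/2}\log N)$, uniform in $R$ and in the record length $n$, the bias of every local smoothed expectation is multiplied by the same number: $R$ times the probability that the chain has not yet moved. For informative observations and $1\ll N\ll n$ this number is asymptotically $1-s$, where $s=\min\{1,\sqrt{2\log R}/\sigma\}$ and $\sigma^2\asymp n/N$ is the nominal variance of the log-likelihood estimate. For an explicit additive functional, no convex combination of $R$ runs does asymptotically better. A signed combination of two runs, in contrast, cancels the leading bias for every $n$. Finally, suppose that a parameter is included, with independent proposals, bounded posterior-to-proposal ratio, nearly constant noise variance and $N\ge n^{2/3+\epsilon}$. Then, as $\sigma\to\infty$ with $s$ bounded away from zero, iteration $R$ samples from a posterior tempered at inverse temperature $s$.

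## 1 Introduction

This paper is about the error in Monte Carlo approximations of $\mathbb E[H(X_{0:n})\mid y_{0:n}]$, where $(X_k)$ is the hidden chain of a state-space model and $y_{0:n}$ is a record of observations. The functionals of most interest, such as the sufficient statistics in the EM algorithm, are sums of about $n$ terms, each involving a few neighbouring states.

The standard approximation runs a particle filter forwards and then samples or averages backwards through the particles [8]. Under strong mixing, its error for such a sum has a martingale part of order $\sqrt{n/N}$ and a second part, containing the bias, of order $n/N$ [7, 10]. Bias is therefore the main concern when $N$ is small compared with $n$.

Andrieu, Doucet and Holenstein [1] showed that a run of the filter can serve as a proposal in an independent Metropolis-Hastings (M-H) sampler whose stationary law is exact. Olsson and Rydén [16] extended this to backward sampling and to its Rao-Blackwellised form, and proved geometric ergodicity. Their rate is not quantified. It leaves open the question that a user of the method faces: after $R$ iterations, how much of the bias has gone?

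Much of the later theory takes $N$ proportional to $n$. The log-likelihood estimate is then asymptotically Gaussian [3]. Gaussian noise models have been used to tune stationary chains [9, 17, 19] and to describe coupling times [15]; see [18] for their limitations. For smaller $N$ the relative variance of the likelihood estimate typically grows exponentially in $n$ [22], and the sample size threshold for importance sampling in [5] suggests that full convergence is exponentially slow. These results do not say what the sampler produces in the meantime. In particular they do not exclude that local expectations are corrected long before the whole chain converges.

We answer the question for the bootstrap filter in strongly mixing models. Uniformly in $n$ and $R$, every local expectation satisfies

$$
\text{bias after $R$ iterations}=\rho_R\times\text{bias of one run}+O(N^{-3/2}\log N),
$$

where $\rho_R$ is $R$ times the probability that the first $R-1$ proposals are all rejected (Theorem 2). If the observations are informative and $1\ll N\ll n$, then $\rho_R$ approaches $(1-\sqrt{2\log R}/\sigma)_+$, with $\sigma^2\asymp n/N$ (Theorem 3). So the bias falls linearly in $\sqrt{\log R}$, and halving it takes about $e^{\sigma^2/8}$ iterations.

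This slowness is not a defect of the M-H rule. We exhibit an additive functional for which no rule that selects or averages among $R$ runs is asymptotically better, even if it knows the exact solution (Theorem 4). The obstacle is positivity of the weights, since a regression on the log-likelihood estimates cancels the leading bias with two runs (Theorem 5). With a parameter and independent proposals, and under further conditions, the sampler behaves as an annealing scheme with inverse temperature $\sqrt{2\log R}/\sigma$ (Theorem 6).

The main tool is an integration by parts formula for the particle filter (Theorem 1). Its error is relative and does not deteriorate with $n$. It can therefore be applied far out in the tail of the likelihood estimate, which is where the sampler spends its time.

Several ingredients come from elsewhere. The exact law of an independence sampler was found by Liu [14] and by Smith and Tierney [20]. That the whole particle system forgets its initial state in $O(\log N)$ steps is due to Karjalainen, Lee, Singh and Vihola [12]. For exactly Gaussian weights, the threshold $\sigma=\sqrt{2\log R}$ and the use of integration by parts are familiar from the random energy model [11], and the corresponding slow dynamics from [2]. Relative error bounds are derived from Stein identities in [6]. Correcting a particle method with its stored normalising factors is an old idea in diffusion Monte Carlo [21]. What appears to be new is the uniform formula for the particle filter itself, together with the resulting description of the sampler at finite times.

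## 2 Preliminaries

Let $\lambda$ be a probability measure on a Polish space $\mathcal X$. Densities are taken with respect to $\lambda$ or its powers and are identified with the measures they define. The hidden chain has initial density $\chi$ and transition densities $q_k$. The observations are fixed but arbitrary, and $g_k(x)$ is the emission density of $y_k$. The joint smoothing density is

$$
\phi(x_{0:n})=Z^{-1}\chi(x_0)g_0(x_0)\prod_{k=1}^nq_k(x_{k-1},x_k)g_k(x_k),
$$

where $Z$ is the likelihood. The following strong mixing condition is in force throughout.

**A 1.** *There is $c_*>1$ such that $\chi$ and all $q_k$ and $g_k$ take values in $[1/c_*,c_*]$.*

Let $\phi_k$ be the $k$-th marginal of $\phi$, and let $\eta_k$ be the density of $X_k$ given $y_{0:k-1}$. Put

$$
b_k=\frac{\phi_k}{\eta_k},\qquad v_k=\eta_k(b_k^2)-1,\qquad \sigma^2=\frac1N\sum_{k=0}^nv_k,\qquad \gamma(h)=\operatorname{Cov}_\phi\Big(h,\sum_{k=0}^nb_k(x_k)\Big).
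$$

The function $b_k(x)$ is proportional to the density of $y_{k:n}$ given $X_k=x$. Hence $c_*^{-4}\le b_k\le c_*^4$ and $\sigma^2=O(n/N)$. The number $\sigma^2$ is the usual large-$N$ variance of the log-likelihood estimate. Theorem 3 also needs the observations to be informative, in the following sense.

**A 2.** *There is $v_*>0$ such that $\sum_{k=0}^nv_k\ge v_*n$.*

A function $h$ of the trajectory is *local at $k$* if $|h|\le1$ and it depends only on $x_{k-1},x_k,x_{k+1}$, with indices outside $\{0,\dots,n\}$ omitted. A functional is *additive* if it equals $\sum_{k=0}^nh_k$ with $h_k$ local at $k$.

We assume $n\ge1$ and $N\ge N_0$. The threshold $N_0$, the constants $C$ and the constants in $O(\cdot)$ depend only on $c_*$. We abbreviate

$$
\varepsilon_N=N^{-3/2}\log N .
$$

## 3 Algorithms and their bias

### 3.1 Particle smoothing

**Algorithm 1** (bootstrap filter with backward sampling).

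1. Set $\mu_0=\chi$.
2. For $k=0,\dots,n$, draw $\xi_k^1,\dots,\xi_k^N$ independently from $\mu_k$ and let $\eta_k^N$ be their empirical measure. If $k<n$, set $\mu_{k+1}(x')=\eta_k^N\big(g_k\,q_{k+1}(\cdot,x')\big)/\eta_k^N(g_k)$.
3. Set $Z^N=\prod_{k=0}^n\eta_k^N(g_k)$.
4. Draw $X_n$ from the law proportional to $g_n\eta_n^N$. For $k=n-1,\dots,0$, draw $X_k$ from the law proportional to $g_k\,q_{k+1}(\cdot,X_{k+1})\,\eta_k^N$.

Step 2 is multinomial resampling followed by mutation. We call the array of particle positions a *run*, and write $\phi^N$ for the conditional law of the trajectory given the run. Thus $\phi^N(h)$ is the Rao-Blackwellised, or backward smoothing, estimate. Put

$$
L=\log(Z^N/Z),\qquad \Delta(h)=\phi^N(h)-\phi(h).
$$

Call $f:\mathbb R\to(0,\infty)$ *admissible* if it has a locally Lipschitz derivative, $|f'|\le2f$, and $|f''|\le4f$ almost everywhere.

**Theorem 1.** *Under A 1, for every admissible $f$ and every local $h$,*

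$$
\Big|\mathbb E[f(L)\Delta(h)]+\frac{\gamma(h)}N\,\mathbb E[f(L)-f'(L)]\Big|\le C\varepsilon_N\,\mathbb Ef(L),\tag{3.1}
$$

$$
\Big|\mathbb E\big[f(L)(L+\sigma^2/2)\big]-\sigma^2\,\mathbb Ef'(L)\Big|\le Cn\varepsilon_N\,\mathbb Ef(L).\tag{3.2}
$$

Taking $f=1$ shows that one run has bias $-\gamma(h)/N+O(\varepsilon_N)$. For $f(x)=e^x$ the main term in (3.1) vanishes, in agreement with the unbiasedness of $Z^N\phi^N$ [7, 16]. No relation between $n$ and $N$ is assumed, and the law reweighted by $f(L)$ may be concentrated on runs of exponentially small probability. All proofs are in the appendix.

### 3.2 The independent Metropolis-Hastings sampler

**Algorithm 2** (Metropolised smoother [1, 16]).

1. At iteration 1, run Algorithm 1 and keep its output.
2. At each later iteration, run Algorithm 1 afresh, obtaining an estimate $Z^{N,*}$. With probability $1\wedge(Z^{N,*}/Z^N)$, where $Z^N$ belongs to the current output, replace the current output by the new one.

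Let $X^{(R)}$ be the trajectory held at iteration $R$, and define

$$
\rho_R=R\,\mathbb P(\text{the proposals at iterations }2,\dots,R\text{ are all rejected}).
$$

**Theorem 2.** *Under A 1 we have $0\le\rho_R\le1$, and for all $n$, all $R\ge1$ and every local $h$,*

$$
\Big|\mathbb E\,h(X^{(R)})-\phi(h)+\rho_R\,\frac{\gamma(h)}N\Big|\le C\varepsilon_N .
$$

By summation, the same holds for additive functionals with error $Cn\varepsilon_N$.

Acceptance depends only on the runs. The result is therefore unchanged if several trajectories are drawn from the current run, or if backward smoothing is used. It also covers tracing the genealogical tree, because given all positions the ancestor indices are independent draws from the backward kernels.

The factor $\rho_R$ does not depend on $h$ and is determined by the law of the accept-reject decisions. To evaluate it, put

$$
s_R=\min\Big\{1,\frac{\sqrt{2\log R}}{\sigma}\Big\}.
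$$

**Theorem 3.** *Consider any sequence of models and records satisfying A 1 and A 2 with fixed constants. If $N\to\infty$ and $n/N\to\infty$, then*

$$
\sup_{R\ge1}\,\big|\rho_R-(1-s_R)\big|\to0 .
$$

Removing a fraction $s\in(0,1)$ of the bias thus takes $\exp\{(s^2/2+o(1))\sigma^2\}$ iterations. Here $N$ may grow arbitrarily slowly with $n$. Averaging over the first $R$ iterations gives the same limit, because $s_R-s_i\le\sqrt{2\log\sigma}/\sigma$ when $R/\sigma\le i\le R$.

### 3.3 Rao-Blackwellisation and multiple runs

Let $(\phi_i^N,Z_i^N)$, $i=1,\dots,R$, come from independent runs. Algorithm 2 is one way of forming an estimate $\sum_i\omega_i\phi_i^N(h)$. Another is to take $\omega_i=Z_i^N/\sum_jZ_j^N$.

For the latter, apply (3.1) to

$$
f(x)=R\,\mathbb E\Big[\frac{e^x}{e^x+\sum_{i\ge2}Z_i^N/Z}\Big].
$$

This is a mixture of logistic functions, so it is admissible, and $\mathbb E[f(L)-f'(L)]=\mathbb E\sum_i\omega_i^2$. Theorem 2 therefore holds for this estimate with $\rho_R$ replaced by the expected reciprocal of the effective sample size.

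To treat arbitrary weights, let $\phi(x_k\mid x_{-k})$ be the full conditional density of $x_k$ under $\phi$. It involves only $x_{k-1},x_k,x_{k+1}$ and lies in $[c_*^{-6},c_*^6]$. The functional

$$
H^*(x_{0:n})=\sum_{k=0}^n\frac{\phi_k(x_k)-\eta_k(x_k)}{\phi(x_k\mid x_{-k})}
$$

becomes additive on division by a constant depending only on $c_*$.

**Theorem 4.** *Under A 1, one run has bias $\mathbb E\Delta(H^*)=-\sigma^2+O(n\varepsilon_N)$. Let $2\log R\le\sigma^2$, and let $\omega_1,\dots,\omega_R$ be any nonnegative random weights with sum one. Then*

$$
\mathbb E\sum_{i=1}^R\omega_i\phi_i^N(H^*)-\phi(H^*)\le-(1-s_R)\,\sigma^2+Cn\varepsilon_N .
$$

The weights may depend on all particles of all runs and on the exact smoothing distribution. Under A 2 the remainder is $o(\sigma^2)$ as $N\to\infty$. In the setting of Theorem 3, Algorithm 2 therefore attains this bound to leading order.

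The theorem concerns independent runs. It does not apply to conditional particle filters with backward sampling, which mix in $O(\log n)$ iterations for a sufficiently large fixed $N$ [13].

Negative weights change the situation. Let $\bar\ell$ be the mean of the $\log Z_i^N$, and for $R\ge2$ put

$$
\widehat\phi(h)=\sum_{i=1}^R\Big(\frac1R+\frac{\log Z_i^N-\bar\ell}{R-1}\Big)\phi_i^N(h).
$$

This is the mean of the $R$ estimates plus their sample covariance with the log-likelihood estimates.

**Theorem 5.** *Under A 1, for all $n$, all $R\ge2$ and every local $h$,*

$$
|\mathbb E\widehat\phi(h)-\phi(h)|\le CN^{-3/2}\log^2N .
$$

*If $H$ is additive and $N\le n$, then*

$$
\|\widehat\phi(H)-\phi(H)\|_2\le C\,\frac nN\big(R^{-1/2}+N^{-1/2}\log^2N\big).
$$

In the setting of Theorem 3, any diverging number of runs thus gives root mean square error $o(n/N)$. To achieve this for $H^*$, a convex combination needs at least $\exp\{(1/2-o(1))\sigma^2\}$ runs.

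### 3.4 Including a parameter

Now let the model depend on a parameter $\theta$ with prior density $\pi$ and posterior density $\pi_{\rm post}$, and write $\sigma^2(\theta)$ for the variance defined in Section 2. We consider the particle marginal M-H sampler with an independent proposal density $\pi_{\rm prop}$.

Each iteration draws $\theta^*$ from $\pi_{\rm prop}$ and runs Algorithm 1 under $\theta^*$. The first output is kept. Later outputs are accepted with probability

$$
1\wedge\frac{\pi(\theta^*)Z^{N,*}/\pi_{\rm prop}(\theta^*)}{\pi(\theta)Z^N/\pi_{\rm prop}(\theta)} .
$$

Let $\theta^{(R)}$ be the parameter held at iteration $R$.

**Theorem 6.** *Consider a sequence of such problems in which A 1 holds for all $\theta$ with a fixed $c_*$. Suppose that*

1. *$n\varepsilon_N\to0$;*
2. *$0<\pi_{\rm post}/\pi_{\rm prop}\le w_*$ for a fixed $w_*$;*
3. *$\sigma(\theta)\ge1$ for all $\theta$, and there are numbers $\sigma\to\infty$ with $\int e^{|\sigma^2(\theta)-\sigma^2|}\,\pi_{\rm prop}(d\theta)\to1$.*

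*If $s_R\to s\in(0,1]$, then the total variation distance between the law of $\theta^{(R)}$ and the law with density proportional to*

$$
\pi_{\rm prop}^{\,1-s}\;\pi_{\rm post}^{\,s}
$$

*tends to zero.*

The first condition holds if $N\ge n^{2/3+\epsilon}$ and $n\to\infty$. The integral condition then holds, for example, if the proposal is Gaussian with covariance $O(1/n)$ and $n^{-1}\sum_kv_k$ is uniformly Lipschitz in $\theta$.

For a Gaussian posterior and a much wider proposal, the draws therefore have roughly $1/s$ times the correct covariance. Random walk proposals are not covered, and we do not claim the same limit for them.

## 4 Example

Let the hidden states be independent fair bits, each observed with error probability $0.1$. Then $b_k$ equals $1.8$ at $x=y_k$ and $0.2$ otherwise, so $v_k=0.64$ for every record.

The E-step statistic for the error probability is the count $H=\sum_k\mathbb 1(x_k\ne y_k)$. Each of its terms has $\gamma=-0.144$, so Theorem 2 gives

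$$
\mathbb EH(X^{(R)})-\phi(H)=0.144\,\rho_R\,\frac{n+1}{N}+O(n\varepsilon_N).
$$

In this model $H^*$ is an affine function of $H$. Theorem 4 therefore applies to the E-step itself.

Take $10^4$ observations and $N=64$, so that $\sigma^2=100$. The following figures are the leading terms of the asymptotic formulae, not simulation results or finite-sample guarantees. Backward smoothing overestimates the count by $22.5$, which is ten times its standard deviation. After $5000$ M-H iterations about $59\%$ of this bias remains, and $s_R$ reaches one only at $R=e^{50}$. The estimate of Theorem 5 has no bias at this order for any $R\ge2$.

## A Proofs

### A.1 Auxiliary results

Let $\mathcal F_j$ be generated by the particles up to time $j$, with $\mathcal F_{-1}$ trivial, and write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_j]$. Put $\nu_j(dx)=\eta_j^N(dx)/\mu_j(x)$. For $-1\le j\le n$, define a number $W_j$ and a probability measure $\phi^{(j)}$ by

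$$
W_j\,\phi^{(j)}(dx_{0:n})=\phi(x_{0:n})\prod_{i\le j}\nu_i(dx_i)\prod_{i>j}\lambda(dx_i).
$$

Thus $W_{-1}=1$ and $\phi^{(-1)}=\phi$. We can integrate out coordinates from the left, using

$$
\int\mu_j(x)g_j(x)q_{j+1}(x,x')\,\nu_j(dx)=\eta_j^N(g_j)\,\mu_{j+1}(x').
$$

This shows that $W_n=e^L$ and $\phi^{(n)}=\phi^N$. It also shows that $x_j$ has density $p_j=\mu_jb_j/\mu_j(b_j)$ under $\phi^{(j-1)}$.

For bounded $h$ let $t_j(x)=\phi^{(j-1)}(h\mid x_j=x)-\phi^{(j-1)}(h)$, and define

$$
u_j=\frac{\eta_j^N(b_j)}{\mu_j(b_j)}-1,\qquad z_j=\frac{\eta_j^N(b_jt_j)}{\mu_j(b_j)},\qquad d_j=\log(1+u_j).
$$

Passing from $\phi^{(j-1)}$ to $\phi^{(j)}$ replaces $\lambda$ by $\nu_j$ in coordinate $j$. This multiplies the mass by $\nu_j(p_j)=1+u_j$ and leaves the conditional law given $x_j$ unchanged. Hence

$$
\log W_j=\sum_{i\le j}d_i,\qquad \phi^{(j)}(h)-\phi(h)=\sum_{i\le j}\frac{z_i}{1+u_i}.\tag{A.1}
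$$

The factors $1+u_i$ are bounded above and away from zero.

Every $\phi^{(j)}$ is the law of a Markov chain. Its forward kernels have the form $q_i(x,x')m(dx')/m(q_i(x,\cdot))$ for a probability measure $m$, so they dominate $c_*^{-2}m$. The same holds for its backward kernels. Put $\kappa=1-c_*^{-2}$. If $|h|\le1$ and $h$ depends only on the coordinates in a set $I$, it follows that

$$
|t_j|\le C\kappa^{\operatorname{dist}(j,I)}.\tag{A.2}
$$

Call $A=\eta_j^N(a)$ a *step-$j$ average* if the function $a$ is $\mathcal F_{j-1}$-measurable, $|a|\le1$ and $\mu_j(a)=0$. By Hoeffding's inequality, $\sqrt NA$ is conditionally sub-Gaussian with variance proxy one. Both $u_j/C$ and $z_j/(C\kappa^{\operatorname{dist}(j,I)})$ are step-$j$ averages.

Since $\lambda(p_j/b_j)=1/\mu_j(b_j)$, the conditional second moments are

$$
\begin{aligned}
V_j^{uu}&:=N\,\mathbb E_{j-1}u_j^2=\lambda(p_jb_j)\,\lambda(p_j/b_j)-1,\\
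V_j^{uz}&:=N\,\mathbb E_{j-1}u_jz_j=\lambda(p_jb_jt_j)\,\lambda(p_j/b_j),\\
V_j^{zz}&:=N\,\mathbb E_{j-1}z_j^2=\lambda(p_jb_jt_j^2)\,\lambda(p_j/b_j).
\end{aligned}\tag{A.3}
$$

Let $t_j^\circ(x)=\phi(h\mid x_j=x)-\phi(h)$. Replacing $(p_j,t_j)$ by $(\phi_j,t_j^\circ)$ turns these three quantities into $v_j$, $\operatorname{Cov}_\phi(h,b_j(x_j))$ and $\phi_j(b_j(t_j^\circ)^2)$. The next lemma controls this replacement under a changed law.

**Lemma 7.** *Let $\mathbb Q\ll\mathbb P$ be a law for the run such that $\mathbb E_{\mathbb Q}|A|\le a_iN^{-1/2}$ for every $i$ and every step-$i$ average $A$. Put $\tilde a_j=\sum_i\kappa^{|i-j|}a_i$. If $h$ is local at $k$, then for all $j$ and $x$,*

$$
\mathbb E_{\mathbb Q}|p_j(x)-\phi_j(x)|\le\frac{C\tilde a_j}{\sqrt N},\qquad
\mathbb E_{\mathbb Q}|t_j(x)-t_j^\circ(x)|\le C\min\Big\{\kappa^{|j-k|},\frac{\tilde a_j+\tilde a_k}{\sqrt N}\Big\}.
$$

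*Proof.* The full conditional density of $x_j$ is the same under $\phi^{(j-1)}$ as under $\phi$. Hence $p_j(x)$ is the $\phi^{(j-1)}$-expectation of $\phi(x\mid x_{-j})$. Likewise, $p_j(x)\,\phi^{(j-1)}(h\mid x_j=x)$ is the $\phi^{(j-1)}$-expectation of $\phi(x\mid x_{-j})\,h|_{x_j=x}$.

These two functions, and $h$ itself, are deterministic and bounded, and they involve only coordinates within distance one of $j$ or $k$. Apply (A.1) and (A.2) to each of them, and use that $p_j$ and $\phi_j$ are bounded away from zero. The bound $C\kappa^{|j-k|}$ comes from (A.2), which also holds for $t_j^\circ$. ∎

The sequence $(\mu_j)$ is a Markov chain on the set $\mathcal D$ of probability densities with values in $[1/c_*,c_*]$. The following lemma is a form of the forgetting theorem of [12]. We include the short argument.

**Lemma 8.** *There is an integer $m\le C\log N$ such that, whenever $j+m\le n$, the Dobrushin coefficient of the transition from $\mu_j$ to $\mu_{j+m}$ is at most $1/8$.*

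*Proof.* Take $l>j$ with $l-j\le C\log N$ and $\kappa^{l-j}\le N^{-1/2}$. Given $\mu_j=\mu$, the value $\mu_l(x)$ is the particle estimate of the expectation of $q_l(x_{l-1},x)$ in the model on times $j,\dots,l-1$ with initial density $\mu$. By (A.1) and (A.2) for that model, its $L^2$ error is $O(N^{-1/2})$. The exact expectations for two initial densities differ by $O(\kappa^{l-j})$, since the forward kernels are the same.

Independent copies started at any $\mu,\mu'\in\mathcal D$ therefore satisfy $\mathbb E\,\lambda((\mu_l-\mu_l')^2)\le C/N$. With probability at least $1/2$, the Hellinger affinity of $\mu_l$ and $\mu_l'$ is then at least $1-C/N$. On this event the affinity of their $N$-fold products is bounded away from zero.

The two sets of particles at time $l$ can thus be made identical with probability bounded away from zero, and then $\mu_{l+1}=\mu'_{l+1}$. Repeating this a bounded number of times proves the lemma. ∎

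Put $\delta=m/N$. The next lemma is the central estimate. It says that reweighting by a function of the whole likelihood estimate tilts each single step only slightly, and in a known direction.

**Lemma 9.** *Let $f$ be admissible, and put $F_j=\mathbb E_jf(L)$ and $F_j'=\mathbb E_jf'(L)$. Then for $0\le j\le n$,*

$$
|F_j-F_{j-1}-F_{j-1}'u_j|\le CF_{j-1}(u_j^2+\delta).\tag{A.4}
$$

*Proof.* For $a\in\mathbb R$ and $\mu\in\mathcal D$ define

$$
\Psi_j(a,\mu)=\mathbb E\Big[f\Big(a+\sum_{i=j}^nd_i\Big)\,\Big|\,\mu_j=\mu\Big],\qquad \Psi_{n+1}(a,\mu)=f(a),
$$

and let $\psi_j=\Psi_j(\cdot,\chi)$. All of these are admissible as functions of $a$, and primes will denote derivatives in $a$. Any admissible $\psi$ satisfies

$$
\psi(a+x)\le e^{2|x|}\psi(a),\qquad|\psi(a+x)-\psi(a)-x\psi'(a)|\le2x^2e^{2|x|}\psi(a).\tag{A.5}
$$

We first show, by backward induction, that

$$
o_j:=\sup_{a,\mu,\mu'}\frac{|\Psi_j(a,\mu)-\Psi_j(a,\mu')|}{\psi_j(a)}\le C\delta.\tag{A.6}
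$$

Clearly $o_{n+1}=0$. Fix $j\le n$, let $l=\min\{j+m,n+1\}$, and suppose $o_l\le1$. The function $e(a,\mu)=\Psi_l(a,\mu)-\psi_l(a)$ satisfies $|e|\le o_l\psi_l$ and $|e''|\le12\psi_l$. Taylor's formula with step $\sqrt{o_l}$ therefore gives

$$
|e'(a,\mu)|\le C\sqrt{o_l}\,\psi_l(a).\tag{A.7}
$$

Let $D=\sum_{i=j}^{l-1}d_i$. We have $|d_i|\le C|u_i|$ and $|\mathbb E_{i-1}d_i|\le C/N$. So $D$ is a term of size $O(\delta)$ plus a sub-Gaussian martingale sum with variance proxy $O(\delta)$. Writing $\mathbb E_\mu$ for expectation given $\mu_j=\mu$, we get

$$
|\mathbb E_\mu D|+\mathbb E_\mu[D^2e^{4|D|}]\le C\delta
$$

uniformly in $\mu$. By the Markov property, (A.5) and (A.7),

$$
\Psi_j(a,\mu)=\mathbb E_\mu\Psi_l(a+D,\mu_l)=\psi_l(a)\big\{1+O(\delta+\sqrt{o_l\delta})\big\}+\mathbb E_\mu e(a,\mu_l).\tag{A.8}
$$

The last term vanishes if $l=n+1$. Otherwise, by Lemma 8, its oscillation in $\mu$ is at most $o_l\psi_l(a)/8$. The oscillation of $\Psi_j(a,\cdot)$ is thus at most $(o_l/4+C_1\delta)\psi_l(a)$ for a constant $C_1$.

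Take $o_l\le4C_1\delta$ as the induction hypothesis. For $N\ge N_0$ this implies $o_l\le1$, and (A.8) gives $\psi_j\ge\psi_l/2$. Hence $o_j\le o_l/2+2C_1\delta\le4C_1\delta$. This proves (A.6), and (A.7) then holds for every $l$.

Now put $a=\log W_{j-1}$ and $\psi=\psi_{j+1}$. Then $F_j=\Psi_{j+1}(a+d_j,\mu_{j+1})$ and $F_j'=\Psi_{j+1}'(a+d_j,\mu_{j+1})$, where the second argument is immaterial if $j=n$. Since $d_j=u_j+O(u_j^2)$ is bounded, (A.5)–(A.7) give

$$
F_j=\psi(a)+\psi'(a)u_j+O\big(\psi(a)(u_j^2+\delta)\big),\qquad
F_j'=\psi'(a)+O\big(\psi(a)(|u_j|+\sqrt\delta)\big).
$$

Applying $\mathbb E_{j-1}$ yields $F_{j-1}=\psi(a)(1+O(\delta))$ and $F_{j-1}'=\psi'(a)+O(\psi(a)\sqrt\delta)$. Substituting these into the expansion of $F_j$ proves (A.4). ∎

### A.2 Proof of Theorem 1

Normalise so that $\mathbb Ef(L)=1$, and let $d\mathbb Q=f(L)\,d\mathbb P$. By (A.4), $F_j\le CF_{j-1}$. Every step-$j$ average therefore satisfies

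$$
\mathbb E_{\mathbb Q}|A|=\mathbb E[F_j|A|]\le C\,\mathbb E[F_{j-1}\mathbb E_{j-1}|A|]\le CN^{-1/2},
$$

so Lemma 7 applies with $a_i=C$.

Let $h$ be local at $k$. From (A.4) and $|F_{j-1}'|\le2F_{j-1}$,

$$
\frac{F_j}{1+u_j}=F_{j-1}+(F_{j-1}'-F_{j-1})u_j+O\big(F_{j-1}(u_j^2+\delta)\big).
$$

Multiply by $z_j$ and condition on $\mathcal F_{j-1}$. This gives

$$
\mathbb E\Big[f(L)\frac{z_j}{1+u_j}\Big]=\frac1N\,\mathbb E\big[(F_{j-1}'-F_{j-1})V_j^{uz}\big]+O(\kappa^{|j-k|}\varepsilon_N).
$$

By (A.2), (A.3) and Lemma 7,

$$
\sum_j\mathbb E_{\mathbb Q}\big|V_j^{uz}-\operatorname{Cov}_\phi(h,b_j(x_j))\big|\le C\sum_j\min\{\kappa^{|j-k|},N^{-1/2}\}\le\frac{C\log N}{\sqrt N}.\tag{A.9}
$$

Summing over $j$ and using (A.1) proves (3.1).

In the same way, $d_j=u_j-u_j^2/2+O(|u_j|^3)$ and (A.4) give

$$
\mathbb E[f(L)d_j]=\frac1N\,\mathbb E\big[(F_{j-1}'-F_{j-1}/2)V_j^{uu}\big]+O(\varepsilon_N).
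$$

By Lemma 7, $\mathbb E_{\mathbb Q}|V_j^{uu}-v_j|\le CN^{-1/2}$. Summing over $j$ proves (3.2). ∎

Taking $f(x)=e^{tx}$ in (3.2) and integrating in $t$, we obtain for later use

$$
\log\mathbb Ee^{tL}=\tfrac12t(t-1)\sigma^2+O(n\varepsilon_N),\qquad|t|\le2.\tag{A.10}
$$

### A.3 Proof of Theorem 2

Consider any independence sampler started from its proposal. Let $T$ be the logarithm of the weight of a proposed state. The probability of rejection from a state with log-weight $x$ is $r(x)=\mathbb E(1-e^{T-x})_+$. Formula (A.11) below can be deduced from [20], but we verify it directly.

**Lemma 10.** *The state at iteration $R$ has density $f_R(T)$ with respect to the proposal, where*

$$
f_R(x)=R\int_x^\infty e^{x-y}r(y)^{R-1}\,dy.\tag{A.11}
$$

*Moreover $f_R-f_R'=Rr^{R-1}$ and $|f_R''|\le f_R'\le f_R\le R$.*

*Proof.* The densities are determined by $f_1=1$ and

$$
f_{R+1}(x)=r(x)f_R(x)+\mathbb E\big[f_R(T)(1\wedge e^{x-T})\big].
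$$

Assume (A.11) for $R$. By Fubini's theorem the expectation equals

$$
\int_{\mathbb R}Rr(y)^{R-1}e^{-y}\,\mathbb E[e^T\wedge e^x;\,T\le y]\,dy .
$$

The function $r$ is Lipschitz, with $r'(y)=e^{-y}\mathbb E[e^T;T\le y]$ and $r(y)+r'(y)=\mathbb P(T\le y)$ almost everywhere. So the range $y\le x$ contributes $r(x)^R$. After an integration by parts, the range $y>x$ contributes

$$
\int_x^\infty Rr(y)^{R-1}e^{x-y}\{r(y)+r'(y)-r(x)\}\,dy=(R+1)\int_x^\infty e^{x-y}r(y)^R\,dy-r(x)^R-r(x)f_R(x).
$$

This proves (A.11) for $R+1$.

Differentiation gives $f_R'=f_R-Rr^{R-1}$, and $f_R\le R$ is clear. For $R\ge2$ we also get $f_R''=f_R'-R(R-1)r^{R-2}r'$.

Restricting the expectation that defines $r(x+t)$ to $\{T\le x\}$ shows that $r(x+t)\ge r(x)+(1-e^{-t})r'(x)$ for $t\ge0$. Insert this in (A.11) and use convexity of the power. The result is $f_R'\ge\frac12R(R-1)r^{R-2}r'$, and hence $|f_R''|\le f_R'$. ∎

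For Algorithm 2 we have $T=L$, and $f_R$ is admissible. Given the run that is held, the trajectory has law $\phi^N$. The bias at iteration $R$ is therefore $\mathbb E[f_R(L)\Delta(h)]$. Also

$$
\mathbb E[f_R(L)-f_R'(L)]=R\,\mathbb E\,r(L)^{R-1}=\rho_R .
$$

This lies in $[0,1]$, because $0\le f_R'\le f_R$ and $\mathbb Ef_R(L)=1$. The theorem now follows from (3.1). ∎

### A.4 Proof of Theorem 3

For a random variable $T$ write $\overline T=T/\sigma^2+1/2$. The next lemma locates the log-weights favoured by $f_R$. Its second variable is needed for Theorem 6.

**Lemma 11.** *Let $\sigma\to\infty$ and $s_R\to s\in(0,1]$. Suppose that*

$$
\sigma^{-2}\log\mathbb Ee^{tT}\to t(t-1)/2\qquad\text{for }0<t\le2,
$$

*and that variables $U$ satisfy the same limit for $|t|\le2$. Define $f_R$ from $T$ by (A.11). Then for every $\tau>0$,*

$$
\mathbb E\big[f_R(U)\,|\overline U-s|;\ |\overline U-s|>\tau\big]\to0 .
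$$

*Proof.* We may assume $\tau<s$. Put $c=s-\tau/2$, $x_0=(c-1/2)\sigma^2$ and $P=\mathbb E[e^T;T\le x_0]$.

Under the law tilted by $e^{tT}$, where $0<t<2$, the variable $\overline T$ tends to $t$ in probability. The usual change of measure, with $t$ approaching $c$ from above and from below, gives

$$
\mathbb P(T>x_0)\ge e^{-\sigma^2(c^2/2+o(1))},\qquad P\ge e^{-\sigma^2((1-c)^2/2+o(1))}.
$$

Since $\log R\ge\sigma^2(s^2/2-o(1))$, the first bound eventually exceeds $R^{-\alpha}$ for a fixed $\alpha<1$. As $r(x_0)\le\mathbb P(T\le x_0)$, it follows that $Rr(x_0)^{R-1}\to0$.

The function $e^{-x}f_R(x)$ is decreasing and $\mathbb Ef_R(T)=1$, so $e^{-x_0}f_R(x_0)\le1/P$. For $x<x_0$, split the integral in (A.11) at $x_0$. Altogether,

$$
f_R(x)\le Rr(x_0)^{R-1}+e^x/P\qquad\text{for all }x.\tag{A.12}
$$

The first term contributes $o(1)$, because $\mathbb E|\overline U|$ stays bounded.

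For the lower tail, Chernoff's bound with $t=s-\tau$ gives

$$
\mathbb E\big[e^U|\overline U-s|;\ \overline U<s-\tau\big]\le e^{-\sigma^2((1-s+\tau)^2/2-o(1))}=o(P).
$$

Here and below, the factor $|\overline U-s|$ is absorbed by the exponential in Chernoff's bound.

For the upper tail with $s=1$, the choice $t=1+\tau$ similarly gives the bound $e^{-\sigma^2(\tau^2/2-o(1))}=o(P)$. If $s<1$, use $f_R\le R=e^{\sigma^2(s^2/2+o(1))}$ instead of (A.12), together with

$$
\mathbb E\big[|\overline U-s|;\ \overline U>s+\tau\big]\le e^{-\sigma^2((s+\tau)^2/2-o(1))}.\qquad∎
$$

Under the assumptions of Theorem 3, $\sigma\to\infty$ and $n\varepsilon_N=o(\sigma^2)$. It suffices to consider subsequences, and choices of $R$ along them, for which $s_R$ has a limit $s$. By (3.2),

$$
1-\rho_R=\mathbb Ef_R'(L)=\mathbb E[f_R(L)\overline L]+o(1).
$$

If $s>0$, then (A.10) allows us to apply Lemma 11 with $T=U=L$, and the right-hand side tends to $s$.

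If $s=0$, then $\log R=o(\sigma^2)$. For every $\tau>0$, Chernoff's bound gives

$$
\mathbb E[f_R(L)\overline L]\le\tau+R\,\mathbb E[\overline L;\overline L>\tau]=\tau+o(1).
$$

Since $\rho_R\le1$, we conclude that $\rho_R\to1$. ∎

### A.5 Proof of Theorem 4

Let $h_k^*$ be the $k$-th term of $H^*$. Integrating first over $x_k$ given the other coordinates shows that

$$
\phi(h_k^*\mid x_{-k})=0,\qquad\phi(h_k^*\mid x_k)=1-1/b_k(x_k).
$$

Form $t_j$, $t_j^\circ$, $z_j$ and the moments (A.3) with $h=H^*$. By (A.2) and linearity, $|t_j|\le C$. The identities above give $t_j^\circ=1-1/b_j$, so

$$
\phi_j(b_jt_j^\circ)=\phi_j\big(b_j(t_j^\circ)^2\big)=v_j .
$$

In particular $\gamma(H^*)=N\sigma^2$, and the first assertion follows from Theorem 1.

Define a law on runs by $\mathbb Q(B)=\mathbb E\sum_i\omega_i\mathbb 1(\text{run }i\in B)$. The bias to be bounded is $\mathbb E_{\mathbb Q}\Delta(H^*)$, and $\mathbb Q\le R\,\mathbb P$.

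Let $K_j$ be the relative entropy of the conditional law of the particles at time $j$ given $\mathcal F_{j-1}$, under $\mathbb Q$ with respect to $\mathbb P$. By the chain rule,

$$
\sum_j\mathbb E_{\mathbb Q}K_j\le\log R\le\sigma^2/2\le Cn/N.\tag{A.13}
$$

For $\mathcal F_j$-measurable $Y$ and $t>0$, the entropy inequality [4, Chapter 4] states that

$$
\mathbb E_{\mathbb Q}[Y\mid\mathcal F_{j-1}]\le t^{-1}\big(K_j+\log\mathbb E_{j-1}e^{tY}\big).
$$

We use it three times.

First take $Y=\sqrt N|A|$ and $t=1$, where $A$ is a step-$j$ average. This shows that Lemma 7 applies with $a_j=2+\mathbb E_{\mathbb Q}K_j$, and these numbers have sum $O(n)$. Apply the lemma to each $h_k^*$, using the geometric bound when $|j-k|>C\log N$. With (A.3) we obtain

$$
\sum_j\mathbb E_{\mathbb Q}\big(|V_j^{uz}-v_j|+|V_j^{zz}-v_j|\big)\le CnN^{-1/2}\log N.\tag{A.14}
$$

Next take $Y=z_j$. Bernstein's bound on the moment generating function, followed by optimisation in $t$, gives

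$$
\mathbb E_{\mathbb Q}[z_j\mid\mathcal F_{j-1}]\le\sqrt{2V_j^{zz}K_j/N}+CK_j/N .
$$

By the Cauchy-Schwarz inequality, (A.13) and (A.14),

$$
\sum_j\mathbb E_{\mathbb Q}z_j\le\sqrt{2\log R}\,(\sigma^2+Cn\varepsilon_N)^{1/2}+Cn/N^2\le s_R\sigma^2+Cn\varepsilon_N.\tag{A.15}
$$

Finally, let $Y_j=Nu_jz_j/(1+u_j)$. Under $\mathbb P$ its conditional mean is $V_j^{uz}+O(N^{-1/2})$. Since $|Y_j|\le CN(u_j^2+z_j^2)$, it is conditionally sub-exponential with bounded constants. The entropy inequality for $-Y_j$ gives

$$
\mathbb E_{\mathbb Q}[Y_j\mid\mathcal F_{j-1}]\ge V_j^{uz}-C\big(N^{-1/2}+\sqrt{K_j}+K_j\big).
$$

By (A.13), $\sum_j\mathbb E_{\mathbb Q}\sqrt{K_j}\le CnN^{-1/2}$. Together with (A.14) this yields

$$
\frac1N\sum_j\mathbb E_{\mathbb Q}Y_j\ge\sigma^2-Cn\varepsilon_N.\tag{A.16}
$$

By (A.1), $\Delta(H^*)=\sum_j(z_j-Y_j/N)$. Subtracting (A.16) from (A.15) completes the proof. ∎

### A.6 Proof of Theorem 5

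The sample covariance is unbiased, so

$$
\mathbb E\widehat\phi(h)-\phi(h)=\mathbb E\Delta(h)+\operatorname{Cov}(L,\Delta(h)).
$$

Let $h$ be local at $k$, and introduce the martingale differences $D_i^L=(\mathbb E_i-\mathbb E_{i-1})L$ and $D_i^h=(\mathbb E_i-\mathbb E_{i-1})\Delta(h)$.

Each $\mathbb E_{l-1}d_l$ is a function of $\mu_l$ of size $O(1/N)$. By Lemma 8, $\sum_{l>i}\mathbb E_id_l$ therefore has oscillation $O(\delta)$. Hence

$$
\|D_i^L-u_i\|_4\le C\delta.\tag{A.17}
$$

Next, $\mathbb E_{j-1}[z_j/(1+u_j)]=O(\kappa^{|j-k|}/N)$, so (A.1) gives

$$
\|D_i^h-z_i\|_4\le C\kappa^{(i-k)_+}/N .
$$

We use this bound for $i\ge k-C\log^2N$. For earlier $i$, note that by Step 4 of Algorithm 1 the value $\phi^N(h)$ depends only on the particles from time $k-1$ onwards. Lemma 8 then gives $|D_i^h|\le C\,8^{-(k-i)/m}$, while $|z_i|\le C\kappa^{k-i}$. Altogether,

$$
\|D_i^h-z_i\|_4\le c_{i-k},\qquad\sum_{l\in\mathbb Z}c_l\le\frac{C\log^2N}{N},\tag{A.18}
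$$

for numbers $c_l$ that do not depend on $h$ or $k$.

By (A.17), (A.18), and (A.9) with $f=1$,

$$
\operatorname{Cov}(L,\Delta(h))=\sum_i\mathbb E[D_i^LD_i^h]=\sum_i\mathbb E[u_iz_i]+O(N^{-3/2}\log^2N)=\frac{\gamma(h)}N+O(N^{-3/2}\log^2N).
$$

Since $\mathbb E\Delta(h)=-\gamma(h)/N+O(\varepsilon_N)$, the first assertion follows.

For additive $H$, summing (A.2) and (A.18) over $k$ gives $\|D_i^H\|_4\le CN^{-1/2}$. The same bound holds for $D_i^L$. By Burkholder's inequality, both $L$ and $\Delta(H)$ have centred $L^4$ norm $O(\sqrt{n/N})$.

The sample mean therefore has variance $O(n/(NR))$. The sample covariance is a U-statistic of order two, so its variance is at most $2/R$ times that of its kernel, which gives $O(n^2/(N^2R))$. Adding the squared bias, which is $O(n^2N^{-3}\log^4N)$, proves the second assertion. ∎

### A.7 Proof of Theorem 6

We need a log-normal approximation with relative error.

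**Lemma 12.** *Let $\sigma\ge1$ and $G\sim{\rm N}(-\sigma^2/2,\sigma^2)$. If $f$ is admissible with $|f'|\le f$ and $|f''|\le f$, then*

$$
|\log\mathbb Ef(L)-\log\mathbb Ef(G)|\le Cn\varepsilon_N .
$$

*Proof.* Let $\zeta$ be standard normal and put $Y=L+\sigma^2/2$. For $0<t<1$ define

$$
\tau=\sigma\sqrt{1-t},\qquad f_t(x)=\mathbb Ef(x+\tau\zeta-\sigma^2/2),\qquad A(t)=\mathbb Ef_t(\sqrt t\,Y).
$$

Then $A(0+)=\mathbb Ef(G)$ and $A(1-)=\mathbb Ef(L)$.

We have $|f_t'|\le f_t$ and $|f_t''|\le f_t$. Split off from $\tau\zeta$ a Gaussian component with standard deviation $\min\{\tau,1\}$ and differentiate its density. With (A.5), this gives $|f_t'''|\le Kf_t$, where $K=C(1+1/\tau)\ge1$.

Put $F(x)=f_t(\sqrt t\,x)$ and $u(x)=f_t'(\sqrt t\,x)$. Both $F$ and $F+u/(3K)$ are admissible, and so are their translates. Applying (3.2) to each and subtracting,

$$
|\mathbb E[Yu(Y)]-\sigma^2\mathbb Eu'(Y)|\le CKn\varepsilon_NA(t).
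$$

Since $\partial_tf_t=-\sigma^2f_t''/2$, the left-hand side equals $2\sqrt t\,|A'(t)|$. The integral of $K/\sqrt t$ over $(0,1)$ is bounded, and the lemma follows. ∎

Let $w=\pi_{\rm post}/\pi_{\rm prop}$. The algorithm is an independence sampler with log-weight $T=\log w(\theta)+L$.

For $0<t\le2$, the integral $\int w^t\,d\pi_{\rm prop}$ lies between two positive constants, because $w\le w_*$ and $\int w\,d\pi_{\rm prop}=1$. By (A.10) and conditions 1 and 3, $T$ therefore satisfies the hypothesis of Lemma 11. By Lemma 10, the density of $\theta^{(R)}$ with respect to $\pi_{\rm prop}$ is

$$
M(\theta)=\mathbb E_\theta f_R(\log w(\theta)+L).
$$

Let $G\sim{\rm N}(-\sigma^2/2,\sigma^2)$ and $\Gamma(x)=\mathbb Ef_R(x+G)$, so that $0\le\Gamma'\le\Gamma$. If $G_v\sim{\rm N}(-v/2,v)$, then

$$
\partial_v\,\mathbb Ef_R(x+G_v)=\tfrac12\,\mathbb E(f_R''-f_R')(x+G_v),
$$

and the modulus of this is at most $\mathbb Ef_R(x+G_v)$. Together with Lemma 12, this gives

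$$
|\log M(\theta)-\log\Gamma(\log w(\theta))|\le Cn\varepsilon_N+|\sigma^2(\theta)-\sigma^2| .
$$

Since $\Gamma(\log w)\le w_*\Gamma(0)$, conditions 1 and 3 imply

$$
\int|M-\Gamma(\log w)|\,d\pi_{\rm prop}=o(\Gamma(0)).\tag{A.19}
$$

As $M$ integrates to one, $\Gamma(0)$ stays bounded away from zero. So does $\Gamma(x)$ for each fixed $x$.

Gaussian integration by parts gives $\Gamma'(x)=\mathbb E[f_R(x+G)\overline G]$. Lemma 11 with $U=x+G$ then shows that $\Gamma'(x)/\Gamma(x)\to s$ for every $x$. By bounded convergence, $\Gamma(x)/\Gamma(0)\to e^{sx}$. These functions are increasing and $s>0$, so the convergence is uniform on $(-\infty,\log w_*]$.

Combining this with (A.19),

$$
\int\Big|\frac M{\Gamma(0)}-w^s\Big|\,d\pi_{\rm prop}\to0 .
$$

Finally, $\int w^s\,d\pi_{\rm prop}\ge w_*^{s-1}$, so normalising both densities proves the theorem. ∎
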